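# The approximability of vehicle routing with demand scenarios and priced recourse

Claude

*Autonomous unpublished manuscript*

In the two-stage vehicle routing problem with stochastic demands (VRPSD), routes are fixed first, and capacity violations are repaired later by trips to the depot. We study the metric problem with a free fleet size, $n$ customers and $N$ demand scenarios, when these trips are charged $\lambda\ge1$ times their length. For every fixed $\lambda$, we prove that the approximation threshold under scenario-optimal recourse and under optimal restocking is exactly $1+\lambda$, unless P = NP. The hardness holds in the Euclidean plane with demands in $\{0,1\}$. There, if the algorithm's vehicles are a constant $\beta$ times larger, the threshold is exactly $1+\lambda/\beta$.

For large $\lambda$ the picture changes. Let $\Lambda=1+\min\{\lambda,nN\}$, and suppose that each demand is at most a $1/\log\Lambda$ fraction of the capacity. We round the linear relaxation given by the scenario recourse inequalities in randomized polynomial time, losing a factor $O(\log^2n\log\Lambda)$. In randomized quasi-polynomial time we obtain the ratio $O(\min\{\lambda,\log n\log\Lambda\})$. For $\lambda\le n$, this is optimal up to a factor $O(\log^\varepsilon n)$, unless NP has randomized quasi-polynomial algorithms. These last three results also hold for the classical recourse policy.

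## 1 Introduction

Demand scenarios allow the VRPSD to model arbitrary correlations between customers. Ota and Fukasawa (2026) recently gave this model a polyhedral foundation. They introduced the *scenario-optimal* recourse policy and the *scenario recourse inequalities* (SRIs), which are valid for many policies at once. SRIs were most effective in their experiments when the fleet size and the expected loads were unconstrained. They therefore proposed to control failures by making recourse more expensive, in place of such constraints.

This proposal raises two questions. How well can the problem be solved as the price of recourse increases? Does the SRI relaxation remain informative? We answer both when recourse travel costs $\lambda$ times as much as planned travel.

The known algorithms rest on tour partitioning (Haimovich and Rinnooy Kan, 1985; Bertsimas, 1992; Gupta et al., 2012). For $\lambda=1$, Zhao and Xiao (2026) obtain the ratio 2, and their tour gives $1+\lambda$ in general. They also prove a lower bound of 2, but it compares fixed routes with adaptive policies and does not concern the difficulty of finding the best fixed routes. Ota and Fukasawa (2024) prove that exact pricing of routes with scenarios is strongly NP-hard. Gørtz et al. (2012) give polylogarithmic guarantees for a different model, in which new routes are designed in the second stage.

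Tour partitioning ignores the scenarios, so one might expect to improve on it by reading them. We show that this is impossible in the worst case for every constant price. For small demands, it becomes possible once the price is somewhat larger than $\log n$.

Throughout, costs are metric and the fleet size is free. We call demands *small* if none exceeds a $1/\log\Lambda$ fraction of the capacity. Our contributions are:

- For fixed $\lambda,\beta\ge1$, it is NP-hard to beat $1+\lambda/\beta$ with vehicles $\beta$ times larger than those of the optimum. This holds in the plane, with demands in $\{0,1\}$ and any fixed integer capacity (Theorem 2). For scenario-optimal recourse and optimal restocking, the bound is tight in the plane, and in all metrics if $\beta\le\lambda$ (Corollary 2).
- For small demands and any price, the SRI relaxation has integrality gap $O(\log^2n\log\Lambda)$. A randomized polynomial-time algorithm finds one plan with this guarantee for the classical, optimal restocking and scenario-optimal policies simultaneously (Theorem 4).
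- For small demands and these policies, the ratio $O(\min\{\lambda,\log n\log\Lambda\})$ is achievable in randomized quasi-polynomial time (Theorem 5). For $\lambda\le n$, it is optimal up to $O(\log^\varepsilon n)$, unless NP has randomized quasi-polynomial algorithms (Theorem 3).
- Corresponding upper and lower bounds hold for robust routing with finitely many scenarios and small demands (Corollary 3).

The hardness proofs construct a random Cantor-like set of demands. In one case, the customers split into short routes that are exactly full in every scenario. In the other, every short route is almost always empty, so its load arrives in rare bursts.

We use several earlier ideas. The construction combines the symmetric coloring game of Feige et al. (2002), the coverage analysis of Feige (1998), and a recursion like that of Halperin and Krauthgamer (2003). Its geometry recalls Buffon's needle problem for Cantor sets (Peres and Solomyak, 2002). The algorithms use the tree sampling of Garg et al. (2000). Exponential moment bounds for such sampling, and quasi-polynomial tree formulations, appear in Guo et al. (2022) and Li et al. (2024).

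Section 2 defines the problem. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 concludes. Two probabilistic lemmas are proved in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$, $(a)^+=\max\{a,0\}$ and $f(S)=\sum_{i\in S}f_i$. The indicator function is $\mathbb I(\cdot)$, and $\delta(S)$ is the set of edges leaving $S$. The function $\log$ has base 2.

## 2 Problem description and LP relaxation

### 2.1 Input data

The vertex set is $V=\{0\}\cup V_+$, where $0$ is the depot and $n=|V_+|\ge2$. The costs $c$ are nonnegative and symmetric, and satisfy the triangle inequality. Customers may share a location. Let $r_v=c_{0v}$. We assume $r_v>0$ for $v\in V_+$, since a customer at the depot can be served alone for free. In a *planar* instance, vertices are integer points and $c$ is the Euclidean distance.

The capacity is $C$. Scenario $\xi\in[N]$ has probability $p_\xi>0$ and demands $d^\xi(v)\in[0,C]$. The price of recourse is $\lambda\ge1$. Define
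$$
w_v=2\lambda r_v,\qquad \sigma=\max_{\xi,v}\frac{d^\xi(v)}C,\qquad \Lambda=1+\min\{\lambda,nN\},\qquad \mathrm{rad}=\frac2C\sum_{\xi,v}p_\xi r_vd^\xi(v).
$$
Thus demands are small if $\sigma\le1/\log\Lambda$.

A *route* $R=(v_1,\dots,v_j)$ starts and ends at the depot and has length $c(R)$. We also use $R$ for its set of customers. A *subroute* consists of consecutive customers of $R$. A *plan* $\mathcal R$ is a collection of routes that partitions $V_+$, and $c(\mathcal R)$ is its total length.

Under a recourse function $\mathcal Q$, the plan costs $c(\mathcal R)+\sum_{R\in\mathcal R}\mathcal Q(R)$. The minimum cost is $\mathrm{OPT}(\mathcal Q)$.

### 2.2 Recourse functions

A round trip from $v$ to the depot costs $w_v$. A preventive return between consecutive customers $u$ and $v$ costs $\lambda(r_u+r_v-c_{uv})$. Let
$$F_\xi(R)=\big(\lceil d^\xi(R)/C\rceil-1\big)^+.$$
We consider three policies.

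- The *classical* policy makes a round trip whenever the capacity is exceeded. It makes $F_\xi(R)$ trips in scenario $\xi$. Its expected cost is $\mathcal Q_C(R)$.
- *Optimal restocking* (Yee and Golden, 1980) may also make preventive returns, chosen optimally from the demands observed so far. Its expected cost is $\mathcal Q_O(R)$.
- The *scenario-optimal* policy chooses its round trips knowing the scenario. By Theorem 2 and Corollary 1 of Ota and Fukasawa (2026), its cost is
$$
\mathcal Q^*(R)=\sum_\xi p_\xi\min\big\{w^{\mathsf T}y:\ y\in[0,1]^{V_+},\ y(R')\ge F_\xi(R')\text{ for all subroutes }R'\big\}.\tag{1}
$$

Most of our arguments need only the following property.

**Definition 1.** Let $\rho(R)=\min_{u,v\in R}(r_u+r_v-c_{uv})$, where $u=v$ is allowed, and let
$$\underline{\mathcal Q}(R)=\lambda\rho(R)\sum_\xi p_\xi F_\xi(R).$$
A recourse function $\mathcal Q$ is *admissible* if, for every route $R$ and all disjoint subroutes $R_1,\dots,R_k$ of $R$,
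$$\sum_i\underline{\mathcal Q}(R_i)\le\mathcal Q(R)\le\mathcal Q_C(R).$$

All three functions are admissible. Indeed, a vehicle must unload at least $F_\xi(R_i)$ times at or between customers of $R_i$, paying at least $\lambda\rho(R_i)$ each time. Moreover, the classical policy is a candidate in both minimizations.

The next bound is the random initial load argument of Gupta et al. (2012).

**Fact 1.** *Under $\mathcal Q^*$ or $\mathcal Q_O$, every plan has recourse cost at most $\lambda\,\mathrm{rad}$.*

*Proof.* For $\mathcal Q^*$, take $y=d^\xi/C$ in (1). For $\mathcal Q_O$, simulate a classical vehicle whose initial load is uniform in $[0,C)$. It fails at $v$ with probability $d^\xi(v)/C$. When it does, the real vehicle makes a round trip if it also fails, and otherwise makes a preventive return after serving $v$. Either action costs at most $w_v$. The real load never exceeds the simulated load, so there are no other failures. ∎

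### 2.3 The relaxation and local routes

With the degree equations, an SRI reads $y^\xi(S)+x(\delta(S))/2\ge\lceil d^\xi(S)/C\rceil$. We use the weaker program
$$
\begin{aligned}
\mathrm{LP}=\min\ \ &c^{\mathsf T}x+\sum_\xi p_\xi w^{\mathsf T}y^\xi\\
\text{s.t.}\ \ &x(\delta(S))\ge2,&&\emptyset\ne S\subseteq V_+,\\
&y^\xi(S)+x(\delta(S))/2\ge d^\xi(S)/C,&&S\subseteq V_+,\ \xi\in[N],\\
&x,y\ge0 .
\end{aligned}\tag{2}
$$
It is solvable in polynomial time by minimum cut separation. Its value is at most that of the SRI relaxation, which is at most $\mathrm{OPT}(\mathcal Q^*)$.

**Lemma 1.** *We have $\mathrm{rad}\le\mathrm{LP}$ and $2r_v\le\mathrm{LP}$ for all $v$. A route through all customers of length at most $2\,\mathrm{LP}$ can be found in polynomial time.*

*Proof.* For $S_t=\{v:r_v>t\}$,
$$\int_0^\infty x(\delta(S_t))\,dt=\sum_{uv}x_{uv}|r_u-r_v|\le c^{\mathsf T}x.$$
Integrating the constraints of (2) over these sets gives both inequalities. Next, placing $x/2$ on both orientations of each edge satisfies the arborescence cut constraints. By Edmonds (1967), a minimum spanning tree costs at most $c^{\mathsf T}x$. Double it and shortcut. ∎

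Call $R=(v_1,\dots,v_j)$ *local* if the path from $v_1$ to $v_j$ along $R$ has length at most $r_{v_1}/4$.

**Lemma 2.** *Every route $R$ can be split into local subroutes of total length at most $11c(R)$. On a local route $R$, we have $\lambda\rho(R)\le w_v\le2\lambda\rho(R)$ for all $v\in R$.*

*Proof.* Repeatedly remove a maximal local prefix $(v_1,\dots,v_j)$. If $v_{j+1}$ exists, the path from $v_1$ to $v_{j+1}$ has length $a>r_{v_1}/4$. The split adds at most $r_{v_j}+r_{v_{j+1}}\le10a$. These paths are edge-disjoint, which proves the first claim.

On a local route, all radii lie in $[3r_{v_1}/4,5r_{v_1}/4]$. Hence $r_v\le5r_{v_1}/4\le\rho(R)\le2r_v$. ∎

**Corollary 1.** *For admissible $\mathcal Q$, we have $\mathrm{LP}\le11\,\mathrm{OPT}(\mathcal Q)$. A plan of classical cost $O(\min\{\lambda,n\})\,\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Local routes satisfy $\mathcal Q_C\le2\underline{\mathcal Q}$. Splitting an optimal plan therefore gives $\mathrm{LP}\le\mathrm{OPT}(\mathcal Q_C)\le11\,\mathrm{OPT}(\mathcal Q)$.

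Splitting the route of Lemma 1 gives classical cost at most $22\,\mathrm{LP}+2\lambda\,\mathrm{rad}$, because $F_\xi(R)\le d^\xi(R)/C$. Serving every customer alone costs at most $n\,\mathrm{LP}$. ∎

## 3 Hardness of approximation

### 3.1 A random set of sites

Let $G$ be a 5-regular graph and $t$ a positive integer. Put $\mathcal E=E(G)^t$ and $\mathcal U=V(G)^t$. Tuples $\mathbf e\in\mathcal E$ and $\mathbf u\in\mathcal U$ are *incident* if they are incident in every coordinate. This incidence graph is biregular.

A label of $\mathbf u$ assigns one of three colors to each coordinate. A label of $\mathbf e$ assigns distinct colors to the two ends of each coordinate. We number the $m=6^t$ labels of $\mathbf e$ from $0$ to $m-1$. For an incident pair, a label $b$ of $\mathbf e$ restricts to a label $\pi_{\mathbf{eu}}(b)$ of $\mathbf u$. A labeling $\chi$ *satisfies* the pair if $\pi_{\mathbf{eu}}(\chi(\mathbf e))=\chi(\mathbf u)$.

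**Theorem 1** (Feige et al., 2002; Raz, 1998; see Chuzhoy et al., 2017, Section 2). *There is a constant $\varepsilon_0>0$ for which it is NP-hard to distinguish the following two kinds of 5-regular graphs.*

- *Yes-graphs: for every $t$, there are labelings $\chi_1,\dots,\chi_m$ that satisfy all incident pairs, such that $\chi_1(\mathbf e),\dots,\chi_m(\mathbf e)$ are distinct for every $\mathbf e$.*
- *No-graphs: for every $t$, every labeling satisfies at most a fraction $2^{-\varepsilon_0t}$ of the incident pairs.*

Fix an integer $H\ge48$, and take the least $t$ with $2^{-\varepsilon_0t}\le H^{-16}$. Set
$$D=mH|\mathcal E|,\qquad \ell=D^H,\qquad M=m^H.$$
Divide the *columns* $0,\dots,D-1$ into blocks of $mH$ consecutive columns, one block for each element of $\mathcal E$. Let $\mathbf e(j)$ be the element of column $j$. An *item* is a pair $(j,b)$, where $j$ is a column and $0\le b<m$.

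A *pattern* is the following random set of items.

1. Choose $\mathbf u\in\mathcal U$ uniformly.
2. Independently for each label $a$ of $\mathbf u$, choose a uniform column $j_a$ with $\mathbf e(j_a)$ incident to $\mathbf u$.
3. For each $a$, include all items $(j_a,b)$ with $\pi_{\mathbf e(j_a)\mathbf u}(b)=a$.

A pattern has exactly $m$ items. By biregularity, it contains each item with probability $1/D$.

A *site* is a sequence of items $(j_h,b_h)_{h\in[H]}$. We place it at
$$\sum_{h=1}^HD^{h-1}(j_h,b_h)\in[0,\ell)^2.$$
A *cell of level $h$* consists of all sites with prescribed items at the indices larger than $h$. Thus level $0$ consists of single sites, and level $H$ consists of one root cell. For $h\ge1$, a cell of level $h$ has one child for each item. The cells of level $h$ lie in distinct half-open squares of the grid of side $D^h$.

The root is *active*. Each active cell of positive level draws an independent pattern and activates the corresponding children. Exactly $M$ sites become active, and each site is active with probability $1/\ell$.

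Place $C$ *core customers* at every site. Each has demand $1$ if its site is active, and $0$ otherwise. We denote this random demand vector by $d$.

**Lemma 3.** *For a yes-graph, the sites can be partitioned into $M$ classes, each containing exactly one active site in every outcome. Each class has one site at each abscissa $0,\dots,\ell-1$, and visiting them from left to right takes vertical movement at most $\ell$.*

*Proof.* For $(i_1,\dots,i_H)\in[m]^H$, take the sites with $b_h=\chi_{i_h}(\mathbf e(j_h))$ for all $h$. These classes partition the sites, and each has one site at each abscissa.

A pattern contains exactly one item of the form $(j,\chi_i(\mathbf e(j)))$, namely the one with $j=j_a$ and $a=\chi_i(\mathbf u)$. Descending from the root, we see that each class meets exactly one active cell of each level.

The digit $b_h$ changes only when the abscissa reaches a multiple of $mHD^{h-1}$. Each change contributes at most $mD^{h-1}$ to the vertical movement. Hence each of the $H$ digits contributes at most $\ell/H$. ∎

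### 3.2 Loads on short curves

For a no-graph, the number of times that a pattern meets a set of items behaves like a Poisson variable in two respects. The proof is in Appendix A.

**Lemma 4.** *Let $G$ be a no-graph. Mark each item $i$ with probability $q_i$, independently of the other items and of the pattern. Let $Y$ count the marked items in the pattern, and let $\mu=\mathbb EY=\sum_iq_i/D$.*

*(a) $\mathbb P(Y\ge1)\le\psi(\mu)$, where $\psi(\mu)=1-e^{-\mu}+H^{-8}\sqrt\mu$.*

*(b) Suppose that $\mu\le1$ and $\mathbb P(Y\ge1)\ge\alpha>0$. If $\theta$ is a positive integer with $16\theta\le\alpha^2H^8$, then*
$$\mathbb P(Y\ge\theta)\ge\frac\alpha4\Big(\frac\alpha{8\theta}\Big)^\theta.$$

Call a set of core customers *short* if it lies on a curve of length at most $\ell$. Such a curve meets few cells of every level, so the loss in part (a) accumulates.

**Lemma 5.** *Let $G$ be a no-graph, let $S$ be short, and put $X=d(S)/C$.*

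*(a) $\mathbb EX\le4$ and $\mathbb P(X>0)\le12/H$.*

*(b) If $\theta\in[H^2]$ and $\mathbb EX\ge48/(\theta H)$, then $\mathbb E(X-1)^+\ge H^{-9\theta}\,\mathbb EX$.*

*Proof.* Cut the curve into $D^{H-h}$ arcs of length at most $D^h$. Each meets at most four squares of the grid of side $D^h$. So at most $n_h=4D^{H-h}$ cells of level $h$ meet $S$. The case $h=0$ gives $\mathbb EX\le4$.

For a cell $B$, let $X_B$ be the demand of $S$ inside $B$, divided by $C$, when the activation process starts at $B$. Put $q_B=\mathbb P(X_B>0)$ and
$$g_h=\frac1{n_h}\sum_{B\text{ of level }h}q_B\le1.$$
For $h\ge1$, let $\mu_B=\sum_{B'}q_{B'}/D$, where $B'$ ranges over the children of $B$. Lemma 4(a) gives $q_B\le\psi(\mu_B)$.

At level $h$, the numbers $\mu_B$ sum to $n_hg_{h-1}$, and at most $n_h$ of them are nonzero. Since $\psi$ is concave and $\psi(0)=0$,
$$g_h\le\psi(g_{h-1})\le\frac{2g_{h-1}}{2+g_{h-1}}+H^{-8}.$$
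The map $g\mapsto2g/(2+g)$ is increasing and 1-Lipschitz for $g\ge0$. Induction gives
$$g_h\le\frac2{h+2}+hH^{-8}.$$
In particular, $g_{H-1},g_H\le3/H$. Therefore $\mathbb P(X>0)=4g_H\le12/H$, proving (a). Also $\mu_{\rm root}=4g_{H-1}\le12/H$.

For (b), sample $X_B$ independently for all children $B$ of the root, and mark $B$ if $X_B\ge2/\theta$. Then draw the root's pattern. Let $Y$ count the marked active children, and let $X'$ be the contribution of the unmarked active children to $X$. We have $\mathbb EY\le\mu_{\rm root}\le1$ and $\mathbb EX'\le24/(\theta H)$. Moreover,
$$X\le X'+\mathbb I(Y\ge1)+(X-1)^+.$$

Put $\alpha=12/(\theta H)$. Taking expectations shows that either $\mathbb E(X-1)^+\ge\alpha$ or $\mathbb P(Y\ge1)\ge\alpha$. In the second case Lemma 4(b) applies, since $\theta\le H^2$, and $Y\ge\theta$ implies $X\ge2$. In both cases,
$$\mathbb E(X-1)^+\ge\frac3{\theta H}\Big(\frac3{2\theta^2H}\Big)^\theta\ge3H^{-3-5\theta}\ge4H^{-9\theta}.$$
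The claim follows from $\mathbb EX\le4$. ∎

### 3.3 Fixed prices

For an integer $K\ge2$, place the depot at $(-K\ell,0)$. In this subsection we also place a *lane customer*, of demand zero, at every point of
$$\{-K\ell+1,\dots,-1\}\times\{0,\dots,2M-1\}.$$
Note that $2M\le\ell$.

**Lemma 6.** *The following hold with or without the lane customers.*

*(a) For a yes-graph, some plan has $M$ routes, length at most $(2K+7)\ell M$, and load exactly $C$ on every route in every outcome.*

*(b) In any plan $\mathcal R$, we can efficiently find at most $c(\mathcal R)/\ell$ disjoint subroutes, called pieces, that cover the core customers. The core customers of each piece $R'$ form a short set, and $\rho(R')\ge(2K-3)\ell$.*

*Proof.* (a) Give each class of Lemma 3 two rows of lane points. Travel out along one row, serve the class, and return along the other. The horizontal movement is at most $2(K+1)\ell$. The vertical movement is at most $\ell$ within the class, and at most $\ell$ in each of the four connections.

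(b) Along each route, start a piece at the first uncovered core customer. Extend it as long as its path has length at most $\ell$, and repeat. Each start is at least $\ell$ further along the route than the preceding start, or than the depot. This bounds the number of pieces. Customers of a piece have radius at least $(K-1)\ell$ and mutual distance at most $\ell$, which bounds $\rho$. ∎

**Theorem 2.** *Fix $\lambda,\beta\ge1$, $\varepsilon>0$ and an integer $C\ge1$. Given a number $Z$ and a planar instance with demands in $\{0,1\}$, it is NP-hard to distinguish the following cases.*

*(i) Some plan has length at most $Z$, and none of its routes has load above $C$ in any scenario.*

*(ii) With capacity $\beta C$, every plan costs at least $(1+\lambda/\beta-\varepsilon)Z$ under every admissible recourse function.*

*Proof.* Use the instance with lane customers, where $K$ and $H$ are constants chosen below. There are polynomially many customers. The activation process draws a constant number of patterns, each with polynomially many outcomes. So we can list all scenarios in polynomial time.

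Set $Z=(2K+7)\ell M$ and $Z_0=2K\ell M$. For a yes-graph, Lemma 6(a) gives (i).

Consider a no-graph and a plan $\mathcal R$. Each lane customer has distance at least $1$ from every other vertex, so
$$c(\mathcal R)\ge2M(K\ell-1)\ge(1-1/K)Z_0.$$
Suppose first that $c(\mathcal R)\le(1+\lambda)Z_0$. Then there are at most $2(1+\lambda)KM$ pieces. Let $X_i$ be the load of piece $i$ divided by $C$. We have $\sum_i\mathbb EX_i=M$ and
$$\big(\lceil X_i/\beta\rceil-1\big)^+\ge X_i/\beta-\mathbb I(X_i>0).$$
By admissibility and Lemma 5(a), the plan costs at least
$$\left[1-\frac1K+\lambda\Big(1-\frac3{2K}\Big)\Big(\frac1\beta-\frac{24(1+\lambda)K}H\Big)\right]Z_0.$$
If $c(\mathcal R)>(1+\lambda)Z_0$, the same bound holds trivially. Since $Z/Z_0=1+7/(2K)$, choosing first $K$ and then $H$ large enough gives (ii). ∎

**Corollary 2.** *Fix $\lambda,\beta\ge1$ and $\mathcal Q\in\{\mathcal Q^*,\mathcal Q_O\}$. Compare an algorithm's plan with capacity $\beta C$ to the optimum with capacity $C$. Unless P = NP, the infimum of the ratios achievable in polynomial time is exactly $1+\lambda/\beta$ on planar instances. The same holds in general metrics if $\beta\le\lambda$, and in particular if $\beta=1$.*

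*Proof.* Theorem 2 gives the lower bound. By Fact 1, a route $T$ through all customers costs at most $c(T)+\lambda\,\mathrm{rad}/\beta$.

Let $W$ be the expected length of an optimal split-delivery solution that knows the scenario and visits all customers. Executing a plan gives a split-delivery solution, so $W\le\mathrm{OPT}(\mathcal Q)$. Both $\mathrm{rad}$ and the optimal tour length are at most $W$ (Zhao and Xiao, 2026, Lemma 1). In the plane, it therefore suffices to take a $(1+\varepsilon)$-approximate tour (Arora, 1998).

In general metrics, Lemma 7 of Zhao and Xiao (2026), averaged over the scenarios, gives in polynomial time a tour with $c(T)\le2W-\mathrm{rad}$. Its cost is at most $2W+(\lambda/\beta-1)\,\mathrm{rad}\le(1+\lambda/\beta)W$. ∎

**Remark 1.** The estimates for case (ii) add over routes, so they also hold for fractional solutions of the set-partitioning LP. The value of that LP is therefore NP-hard to approximate within $1+\lambda-\varepsilon$.

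### 3.4 Growing prices

**Theorem 3.** *There is a constant $\varepsilon_1>0$ with the following property. Fix $\varepsilon\in(0,1)$, an admissible $\mathcal Q$, and a polynomial-time computable price $\lambda=\lambda(n)\in[1,n]$. Unless NP has randomized quasi-polynomial algorithms, no randomized quasi-polynomial algorithm achieves the ratio*
$$\varepsilon_1\min\big\{\lambda,\ \log^{1-\varepsilon}n\cdot\log(1+\lambda)\big\}.$$
*This holds for planar instances with demands in $\{0,1\}$, capacity $\sqrt n$ and $n^3$ scenarios.*

*Proof.* Let $G$ have $n_0$ vertices, with $n_0$ large. Put $k=\lceil2/\varepsilon\rceil$ and $H=\lceil\log n_0\rceil^k$. Take $K=2$, $C=\ell M$ and no lane customers. There are $\ell M$ sites, so $n=C^2$. Since $t=O(\log H)$,
$$\log n=O(H\log H\log n_0)\le H^{1+2/k}.$$
The instance thus has quasi-polynomial size. Also $\log n\le H^2$ and $H/\log H\ge\log^{1-\varepsilon}n$.

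Let $\theta=\lfloor\log\lambda/(12\log H)\rfloor\le H^2$, and define
$$
(\gamma,\zeta)=\begin{cases}(H/24,\ 1/2)&\text{if }\theta=0,\\ (\theta H/48,\ H^{-9\theta})&\text{if }\theta\ge1.\end{cases}
$$
For a no-graph, every short set satisfies
$$\mathbb EX\ge1/\gamma\quad\Longrightarrow\quad\mathbb E(X-1)^+\ge\zeta\,\mathbb EX.\tag{3}$$
For $\theta=0$ this follows from Lemma 5(a), and otherwise from Lemma 5(b). If $\theta\ge1$, then $\lambda\zeta\ge H^{3\theta}\ge\gamma$. In both cases $\gamma/\zeta\le n$.

Sample $N=n^3$ independent outcomes and make them equally likely scenarios. We continue to write $\mathbb E$ for the original distribution. For a set as in (3), the variable $(X-1)^+$ has mean at least $1/n$ and is at most $M\le\sqrt n$. By the Chernoff bound, its sample mean is below half its mean with probability at most $\exp(-n^{3/2}/8)$. There are at most $2^n$ sets, so with probability $1-o(1)$ this happens for none of them.

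Assume this event, and consider a plan with $c(\mathcal R)\le\gamma\ell M/2$. It has at most $\gamma M/2$ pieces. Those with $\mathbb EX_i\ge1/\gamma$ therefore have $\sum_i\mathbb EX_i\ge M/2$. By (3), the values $\underline{\mathcal Q}$ of the pieces sum to at least $\lambda\ell\zeta M/4$. Thus every plan satisfies
$$c(\mathcal R)+\sum_{\text{pieces }R'}\underline{\mathcal Q}(R')\ge\min\{\gamma,\lambda\zeta\}\,\ell M/4.\tag{4}$$

For a yes-graph, the optimum is at most $11\ell M$ for every sample. The left side of (4) is efficiently computable and is at most the cost of the plan. Hence any ratio below $\min\{\gamma,\lambda\zeta\}/44$ distinguishes the two kinds of graphs.

Finally,
$$\min\{\gamma,\lambda\zeta\}=\Omega\Big(\min\Big\{\lambda,\ \frac{H\log(1+\lambda)}{\log H}\Big\}\Big).$$
For $\theta=0$, this uses $\log(1+\lambda)\le13\log H$. For $\theta\ge1$, it uses $\lambda\zeta\ge\gamma$ and $\theta\ge\log\lambda/(24\log H)$. ∎

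## 4 Rounding algorithms

Both algorithms first express a fractional plan as a branching process that generates routes. We begin by showing how to round any such representation.

### 4.1 Templates

**Definition 2.** A *template of depth $L$* is a tree $\mathcal T$ with root $o$ and at most $L$ nodes on each root-to-leaf path. The children of every node are partitioned into *groups*. Each node $a$ has a cost $\kappa_a\ge0$ and carries at most one customer.

A *selection* is a subtree containing $o$ and at most one node from each group. We require that every selection $A$ efficiently yields a closed walk from the depot, of length at most $\kappa(A)$, that visits the customers carried by $A$.

Let $\mathcal T_a$ be the subtree rooted at $a$, and let $\mathcal T^v$ be the set of nodes carrying $v$. A *weighting* consists of numbers $z_a,f^\xi_a\ge0$, with $z_o\le2n$ and with $f_a^\xi=0$ at nodes without a customer, such that
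$$
\begin{aligned}
z(\Gamma)&\le z_a&&\text{for each group $\Gamma$ of children of $a$,}&&\text{(5a)}\\
z(\mathcal T^v)&=1&&\text{for all }v,&&\text{(5b)}\\
z(\mathcal T^v\cap\mathcal T_a)&\le z_a&&\text{for all }v,a,&&\text{(5c)}\\
f^\xi(\mathcal T_a)&\le z_a&&\text{for all }\xi,a,&&\text{(5d)}\\
f_a^\xi&\le z_ad^\xi(v)/C&&\text{for all $\xi$, $v$ and }a\in\mathcal T^v.&&\text{(5e)}
\end{aligned}
$$
Here $z_a$ represents the number of routes using $a$, and $f$ represents demand carried without recourse. The remaining demand has price
$$\mathrm{ex}(f)=\sum_{\xi,v}p_\xi w_v\big(d^\xi(v)/C-f^\xi(\mathcal T^v)\big).$$

Delete the nodes with $z_a=0$. A *random selection* starts at $o$. At each selected node $a$, every group independently picks at most one child, taking $b$ with probability $z_b/z_a$. Thus node $a$ is selected with probability $z_a/z_o$. The following lemma is proved in Appendix B.

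**Lemma 7.** *Let $\omega\ge0$ satisfy $\sum_{b\in\mathcal T_a}z_b\omega_b\le z_a$ for all $a$. For a random selection $A$ and every node $a$,*
$$\mathbb E[\omega(A)\mid a\in A]\le L,\qquad\mathbb E\big[e^{\omega(A)/(2L)}\mid a\in A\big]\le e.$$

**Proposition 1.** *Let $\sigma\le1/4$. Given a weighted template, a randomized algorithm, polynomial in the sizes of the template and the instance, finds with probability at least $1/2$ a plan of classical cost*
$$O\big(L\Lambda^{4\sigma}\log\Lambda\cdot\kappa^{\mathsf T}z+\mathrm{ex}(f)+\mathrm{LP}\big).$$

*Proof.* Set
$$s=4\ln(28\Lambda),\qquad J=\lceil8Ls\,e^{s\sigma}z_o\rceil,\qquad\gamma=J/z_o.$$
By (5b) and (5c), $z_o\ge1$. Hence $\gamma=O(L\Lambda^{4\sigma}\log\Lambda)$. The algorithm is as follows.

1. Draw independent random selections $A_1,\dots,A_J$. An *occurrence* of $v$ is a pair $(i,a)$ with $a\in A_i\cap\mathcal T^v$.
2. Each customer with at least $\gamma/2$ occurrences chooses one, uniformly and independently. The other customers are *unassigned*.
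3. Shortcut the walk of $A_i$ to the customers that chose it. Shortcut the route of Lemma 1 to the unassigned customers.
4. Split all routes into local routes by Lemma 2.

The expected length is at most $11(\gamma\kappa^{\mathsf T}z+2\,\mathrm{LP})$.

*Unassigned customers.* Fix $v$ and let $Y=|A_1\cap\mathcal T^v|$. Then $\mathbb EY=1/z_o$. By (5c), Lemma 7 applies to the indicator of $\mathcal T^v$, giving
$$\mathbb EY^2=\sum_{a\in\mathcal T^v}\mathbb P(a\in A_1)\,\mathbb E[Y\mid a\in A_1]\le L/z_o.$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb Ee^{-Y/(2L)}\le\exp(-3/(8Lz_o))$. By Markov's inequality, $v$ is unassigned with probability at most
$$e^{\gamma/(4L)}e^{-3\gamma/(8L)}=e^{-\gamma/(8L)}\le e^{-s}.$$

*Overloaded selections.* Fix $\xi$ and put $\omega^\xi_a=f_a^\xi/z_a\le\sigma$. Let $Z_i$ be the total $\omega^\xi$-weight of the occurrences chosen in $A_i$.

Condition on all selections and on $v$ choosing $(i,a)$. The other customers contribute independent amounts in $[0,\sigma]$ to $Z_i$, with total mean at most $2\omega^\xi(A_i)/\gamma$. On $[0,\sigma]$ we have $e^{sx}\le1+se^{s\sigma}x$. The conditional expectation of $e^{sZ_i}$ is therefore at most
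$$e^{s\sigma}\exp\big(2se^{s\sigma}\omega^\xi(A_i)/\gamma\big)\le e^{s/4}e^{\omega^\xi(A_i)/(2L)}.$$
Given the selections, an occurrence is chosen with probability at most $2/\gamma$. Markov's inequality, (5d) and Lemma 7 now give
$$\mathbb P\big(v\text{ chooses }(i,a)\text{ and }Z_i>1/2\big)\le\frac{z_a}{z_o}\cdot\frac2\gamma\cdot e^{1-s/4}.$$

Call $(v,\xi)$ *bad* if $v$ is unassigned or chooses a selection with $Z_i>1/2$. Summing over $i$ and $a$ yields
$$\mathbb P\big((v,\xi)\text{ is bad}\big)\le(1+2e)e^{-s/4}\le\frac1{4\Lambda}.\tag{6}$$

*Recourse cost.* For a bad pair, put $y_v^\xi=d^\xi(v)/C$. Otherwise put $y_v^\xi=d^\xi(v)/C-\omega_a^\xi\ge0$, where $a$ is the node chosen by $v$. Every final route satisfies $d^\xi(R)/C\le1/2+y^\xi(R)$.

If $F_\xi(R)\ge1$, then $y^\xi(R)>F_\xi(R)-1/2\ge F_\xi(R)/2$. Since the routes are local, Lemma 2 bounds the total classical recourse cost by $4\sum_{\xi,v}p_\xi w_vy_v^\xi$.

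A customer chooses node $a$, in some selection, with probability at most $2z_a$. So the pairs that are not bad contribute at most $8\,\mathrm{ex}(f)$ to this bound in expectation.

With probability at least $3/4$, the bad pairs contribute at most $4\,\mathrm{rad}$. If $\lambda\le nN$, this follows from (6) and Markov's inequality. If $\lambda>nN$, then (6) and a union bound show that, with this probability, no pair is bad.

Apply Markov's inequality to the sum of the length and the other contribution, and use $\mathrm{rad}\le\mathrm{LP}$. ∎

Classical costs can be evaluated in polynomial time, so repetition amplifies the success probability.

### 4.2 Rounding the SRI relaxation

We use the theorem of Fakcharoenphol et al. (2004). It provides, in polynomial time, a random tree with leaf set $V$ in which the distance between $u$ and $v$ is at least $c_{uv}$ and has expectation $O(\log n)c_{uv}$. Customers sharing a location are attached by edges of length zero.

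**Theorem 4.** *A randomized polynomial-time algorithm finds, with high probability, a plan of classical cost*
$$O(\Lambda^{4\sigma}\log^2n\log\Lambda)\,\mathrm{LP}.$$
*In particular, for small demands, the SRI relaxation has integrality gap $O(\log^2n\log\Lambda)$, and the plan achieves this ratio for every admissible recourse function.*

*Proof.* If $\sigma>1/4$, apply Corollary 1. Otherwise, let $(x,y)$ be optimal for (2).

*Step 1: Charging recourse to the origin of the demand.* Draw $U$ uniformly from $[0,1)$, and put customer $v$ in *ring* $\lfloor U+\log r_v\rfloor$. Start with $x'=x$. For each edge $uv$ between customers in different rings, with $r_u<r_v$, add $x_{uv}$ to $x'_{0u}$. The expected cost of this addition is at most
$$x_{uv}r_u\log(r_v/r_u)\le x_{uv}c_{uv}/\ln2.$$
Hence $\mathbb E\,c^{\mathsf T}x'\le3c^{\mathsf T}x$.

Fix $\xi$. By (2) and the max-flow min-cut theorem, every customer $v$ can simultaneously send $d^\xi(v)/C$ units along paths ending at the depot or at customers. Each edge $uv$ carries at most $x_{uv}/2$, and at most $y_u^\xi$ units end at customer $u$.

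Discard the paths that stay in one ring and end at a customer. Let $\hat d^\xi(v)$ be the flow from $v$ that remains. Within a ring, the weights $w$ differ by a factor of at most two, so
$$\sum_vw_v\big(d^\xi(v)/C-\hat d^\xi(v)\big)\le2w^{\mathsf T}y^\xi.\tag{7}$$

Every remaining path reaches the depot or changes rings. If it changes rings, take its first such edge. Stop the path at the endpoint of smaller radius, and continue directly to the depot on the added capacity. All of $\hat d^\xi$ now reaches the depot within the capacities $x'/2$. Therefore
$$\hat d^\xi(S)\le x'(\delta(S))/2\qquad\text{for all }S\subseteq V_+.\tag{8}$$

*Step 2: Building a template.* Sample the random tree and root it at the depot. For a tree edge $a$, let $S_a\neq\emptyset$ be the set of customers below it. Let $z_a$ be the least power of two that is at least $\max\{1,\max_\xi\hat d^\xi(S_a)\}$.

These values do not increase away from the depot, and they equal $1$ on edges to customers. By (2) and (8),
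$$z_a\le\min\{2n,\ x'(\delta(S_a))\}.$$

Make each tree edge a template node whose cost is twice its length. Its children are the edges immediately below it, each in its own group. The edge to customer $v$ carries $v$ and has $f^\xi_a=\hat d^\xi(v)$. Merge every non-leaf node into its parent when their $z$-values agree, adding their costs. The depth becomes $O(\log n)$.

A selection is a connected subtree containing the depot, so doubling it gives the required walk. Conditions (5) hold by the definition of $z$, and (7) gives $\mathrm{ex}(f)\le2\,\mathrm{LP}$. Finally, writing $\mathrm{dist}$ for the tree distance,
$$\mathbb E\,\kappa^{\mathsf T}z\le2\,\mathbb E\sum_{uv}x'_{uv}\,\mathrm{dist}(u,v)=O(\log n)\,\mathrm{LP}.$$

Markov's inequality and Proposition 1 give the first claim with constant probability, which we amplify. For small demands $\Lambda^{4\sigma}\le16$. The other claims then follow from $\mathcal Q\le\mathcal Q_C$ and Corollary 1. ∎

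### 4.3 A nearly optimal ratio

One logarithm in Theorem 4 comes from the random tree. A larger template avoids it.

**Theorem 5.** *For every admissible $\mathcal Q$, a randomized quasi-polynomial algorithm achieves, with high probability, the ratio*
$$O\big(\min\{\lambda,\ \Lambda^{4\sigma}\log n\log\Lambda\}\big).$$
*For small demands, this is $O(\min\{\lambda,\log n\log\Lambda\})$.*

*Proof.* Corollary 1 gives the ratio $O(\lambda)$ and handles $\sigma>1/4$. Assume $\sigma\le1/4$.

We build a template whose nodes insert customers into a walk. A node of type $(u,v,u')$ carries $v$, inserts it between $u$ and $u'$, and costs $c_{uv}+c_{vu'}-c_{uu'}\ge0$. It has two groups of children, with types
$$\{(u,v',v):v'\in V_+\}\qquad\text{and}\qquad\{(v,v',u'):v'\in V_+\}.$$
The root has cost zero and one group, with types $(0,v,0)$ for $v\in V_+$. Stop at depth $L=\lceil\log(n+1)\rceil+1$. There are $n^{O(\log n)}$ nodes. Performing the insertions of a selection $A$ gives a closed walk of length exactly $\kappa(A)$.

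Minimize $\kappa^{\mathsf T}z+\mathrm{ex}(f)$ over all weightings by linear programming. We claim that the minimum is at most $11\,\mathrm{OPT}(\mathcal Q)$.

Split an optimal plan into local routes $R_1,\dots,R_k$. Represent $R_i$ by a selection $A_i$, inserting its middle customer and recursing on both halves. Let $z$ be the sum of the incidence vectors of the $A_i$. Whenever $F_\xi(R_i)=0$, add $d^\xi(v)/C$ to $f_a^\xi$ for each node $a\in A_i$ carrying a customer $v$.

The contribution of each route satisfies (5a) and (5c)–(5e), so their sum does too. Condition (5b) holds because the routes partition $V_+$, and $z_o=k\le n$.

If $F_\xi(R_i)\ge1$, then $d^\xi(R_i)/C\le2F_\xi(R_i)$. Lemma 2 therefore gives $\mathrm{ex}(f)\le4\sum_i\underline{\mathcal Q}(R_i)$. Also $\kappa^{\mathsf T}z=\sum_ic(R_i)$. Admissibility and Lemma 2 prove the claim. Proposition 1 and Corollary 1 complete the proof. ∎

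In *robust* vehicle routing (see Gounaris et al., 2013), one seeks a shortest plan whose routes respect the capacity in every scenario.

**Corollary 3.** *Consider metric robust routing with a free fleet, $N$ scenarios and $\sigma\le1/\log(1+nN)$. It has randomized approximation algorithms with ratio $O(\log^2n\log(nN))$ in polynomial time and $O(\log n\log(nN))$ in quasi-polynomial time. For any fixed $\varepsilon>0$, no randomized quasi-polynomial algorithm achieves $\log^{2-\varepsilon}n$, even in the plane with $N=n^3$, unless NP has randomized quasi-polynomial algorithms.*

*Proof.* Give the scenarios equal probabilities. Choose $\lambda$ so large that one round trip in one scenario costs more, in expectation, than serving every customer alone. Return the cheaper of that plan and the plan of Theorem 4 or 5, under $\mathcal Q_C$. The result has no failures.

For the lower bound, use the proof of Theorem 3 with $\lambda=n$. The plan for a yes-graph has no failures. For a no-graph, (4) bounds the length of every plan without failures. ∎

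**Remark 2.** Some restriction on $\sigma$ is necessary, as in vector packing (Chekuri and Khanna, 2004). Place the vertices of a graph at one location. For each edge, create an equally likely scenario in which its two ends have demand $C$ and all others have demand zero. For $\lambda=n^3$ the problem is graph coloring, which is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman, 2007).

## 5 Conclusion and future work

Pricing recourse leads to two regimes. At a constant price, under scenario-optimal recourse or optimal restocking, a tour that ignores the demands has the best possible worst-case ratio unless P = NP. At large prices and with small demands, the scenarios can be exploited, and the SRI relaxation stays within a polylogarithmic factor of the optimum.

Theorems 3 and 5 nearly determine the quasi-polynomial ratio for small demands. In polynomial time, about one logarithmic factor remains between Theorems 3 and 4. Our algorithms also rely on prices proportional to distance, and they do not cover arbitrary customer weights $w_v$. We leave both questions open.

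## References

- Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45.
- Bertsimas, D. (1992). A vehicle routing problem with stochastic demand. *Oper. Res.* 40.
- Chekuri, C., Khanna, S. (2004). On multidimensional packing problems. *SIAM J. Comput.* 33.
- Chuzhoy, J., Kim, D., Nimavat, R. (2017). Almost polynomial hardness of node-disjoint paths in grids. arXiv:1711.01980.
- Edmonds, J. (1967). Optimum branchings. *J. Res. Nat. Bur. Standards* 71B.
- Fakcharoenphol, J., Rao, S., Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69.
- Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- Feige, U., Halldórsson, M., Kortsarz, G., Srinivasan, A. (2002). Approximating the domatic number. *SIAM J. Comput.* 32.
- Garg, N., Konjevod, G., Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37.
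- Gørtz, I., Nagarajan, V., Saket, R. (2012). Stochastic vehicle routing with recourse. arXiv:1202.5797.
- Gounaris, C., Wiesemann, W., Floudas, C. (2013). The robust capacitated vehicle routing problem under demand uncertainty. *Oper. Res.* 61.
- Guo, X., Kortsarz, G., Laekhanukit, B., Li, S., Vaz, D., Xian, J. (2022). On approximating degree-bounded network design problems. *Algorithmica* 84.
- Gupta, A., Nagarajan, V., Ravi, R. (2012). Approximation algorithms for VRP with stochastic demands. *Oper. Res.* 60.
- Haimovich, M., Rinnooy Kan, A. (1985). Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10.
- Halperin, E., Krauthgamer, R. (2003). Polylogarithmic inapproximability. *STOC*.
- Li, S., Xu, C., Zhang, R. (2024). Polylogarithmic approximations for robust s-t path. *ICALP*.
- Ota, M., Fukasawa, R. (2024). Hardness of pricing routes for two-stage stochastic vehicle routing problems with scenarios. *Oper. Res.*
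- Ota, M., Fukasawa, R. (2026). On vehicle routing problems with stochastic demands – Scenario-optimal recourse policies. arXiv:2604.02496.
- Peres, Y., Solomyak, B. (2002). How likely is Buffon's needle to fall near a planar Cantor set? *Pacific J. Math.* 204.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- Yee, J., Golden, B. (1980). A note on determining operating strategies for probabilistic vehicle routing. *Naval Res. Logist. Quart.* 27.
- Zhao, J., Xiao, M. (2026). Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.
- Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3.

## A Proof of Lemma 4

Condition on $\mathbf u$. Let $\nu_a$ be the probability that some item included for label $a$ is marked. These events are independent, because different labels use independent columns and disjoint sets of items. Write $\nu=\sum_a\nu_a$ and $\nu^*=\max_a\nu_a$. Both depend on $\mathbf u$, and $\mathbb E\nu\le\mu$. We first show that
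$$\mathbb E\nu^*\le H^{-8}\sqrt\mu.\tag{9}$$

Give each $\mathbf u$ a label attaining $\nu^*$. For a column $j$, let $Q_j=\sum_bq_{(j,b)}$. If $\mathbf e(j)$ is incident to $\mathbf u$, let $Q_{j\mathbf u}$ be the part of this sum over the labels $b$ that restrict to the label of $\mathbf u$.

Label each $\mathbf e$ by choosing a uniform column $j$ of its block, and then choosing $b$ with probability $q_{(j,b)}/Q_j$. If $Q_j=0$, choose arbitrarily and read $0/0$ as $0$. Since $G$ is a no-graph, a uniform incident pair $(j,\mathbf u)$ satisfies $\mathbb E[Q_{j\mathbf u}/Q_j]\le H^{-16}$. Also $\mathbb EQ_j=\mu$. By Cauchy–Schwarz,
$$\mathbb E\nu^*\le\mathbb E\min\{1,Q_{j\mathbf u}\}\le\mathbb E\sqrt{Q_{j\mathbf u}}\le\sqrt{\mathbb E[Q_{j\mathbf u}/Q_j]\;\mathbb EQ_j}.$$
This proves (9).

(a) Let $\Pi=\prod_a(1-\nu_a)=\mathbb P(Y=0\mid\mathbf u)$. If $\nu^*<1$, then $1-\nu_a\ge\exp(-\nu_a/(1-\nu^*))$. The weighted arithmetic-geometric mean inequality gives
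$$e^{-\nu}\le\Pi^{1-\nu^*}\le\Pi+\nu^*.$$
The bound $e^{-\nu}\le\Pi+\nu^*$ is trivial if $\nu^*=1$. Take expectations, and apply Jensen's inequality and (9).

(b) Since $\mathbb E\min\{1,\nu\}\ge\alpha$, we have $\mathbb P(\nu\ge\alpha/2)\ge\alpha/2$. By (9),
$$\mathbb P\big(\nu^*>\alpha/(4\theta)\big)\le4\theta H^{-8}/\alpha\le\alpha/4.$$
So, with probability at least $\alpha/4$, both $\nu\ge\alpha/2$ and $\nu^*\le\alpha/(4\theta)$.

For such a $\mathbf u$, greedily form $\theta$ disjoint sets of labels, each with total $\nu_a$-value between $\alpha/(4\theta)$ and $\alpha/(2\theta)$. Each set independently supplies a marked item with probability at least $1-e^{-\alpha/(4\theta)}\ge\alpha/(8\theta)$. If all of them do, then $Y\ge\theta$. ∎

## B Proof of Lemma 7

Let $W_a$ be the weight selected in $\mathcal T_a$, given that $a$ is selected. Its mean satisfies
$$\mu_a=\omega_a+\sum_{b\text{ child of }a}\frac{z_b}{z_a}\mu_b=\frac1{z_a}\sum_{b\in\mathcal T_a}z_b\omega_b\le1.$$
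Put $t_h=1/(2L-h)$ for $0\le h\le L$, so that $e^{t_{h-1}}-1\le t_h\le1/L$. We claim that $\mathbb Ee^{t_0W_a}\le1+t_h\mu_a$ whenever $\mathcal T_a$ has depth at most $h$.

By induction and the independence of the groups,
$$\mathbb Ee^{t_0W_a}\le e^{t_0\omega_a}\prod_\Gamma\Big(1+t_{h-1}\sum_{b\in\Gamma}\frac{z_b}{z_a}\mu_b\Big)\le e^{t_{h-1}\mu_a}.\tag{10}$$
The product is empty at a leaf. By convexity, the right side is at most $1+(e^{t_{h-1}}-1)\mu_a$, which proves the claim.

Conditioning on $a\in A$ fixes the choices along the path from $o$ to $a$ and leaves all other choices independent. Thus $\omega(A)$ is a sum of at most $L$ independent terms, one for each node $a'$ on this path. The term of $a'$ is its own weight plus the weight selected through its groups whose choices are not fixed.

This term has mean at most $\mu_{a'}\le1$. Omitting the fixed group from (10) bounds its exponential moment at $t_0$ by $e^{1/L}$. Adding the means and multiplying the moments proves both inequalities. ∎
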